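\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Bidding the Shortfall: A Simple Proof of the Decentralization Theorem for Display Advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A publisher can fill several advertising contracts from a spot market by letting each contract place an independent random bid. Ghosh, McAfee, Papineni and Vassilvitskii characterized the shares of supply that can be bought in this way: no contract's share may increase with the price, and the shares may total at most one. Their proof, like the classical proofs of the corresponding result on competing risks, writes down a formula for the bid distributions and verifies it by calculation.

We give a proof that needs no such formula. At first nobody bids; then each contract repeatedly adds to its bids exactly the wins that it is still missing. One inequality shows that there is room for the new bids, and a second shows that no contract ever wins too much. The argument covers all right-continuous shares, with ties broken by any fixed or random ordering of the contracts that is independent of the bids. Without right-continuity, it gives the desired shares at all but countably many prices. Infinite bids are used only for shares that do not tend to zero at high prices, where they are unavoidable.
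\end{abstract}

\section{Introduction}

A publisher who has promised an advertiser a number of impressions can obtain them by bidding on that advertiser's behalf in an ad exchange. A constant bid buys only the cheapest impressions, which tend to be the least valuable. Ghosh, McAfee, Papineni and Vassilvitskii~\cite{GMPV} therefore proposed to choose, for each contract, the share of impressions it should receive at each price, and to acquire these shares with random bids.

With one contract this is easy: to obtain half of the impressions priced below a dollar, bid a dollar half of the time. With two contracts the bids interfere. If each wants half of those impressions and each follows this rule independently, then a quarter of the time both bid and one of them loses, and another quarter of the time neither bids. Can the contracts always make up for such collisions without coordinating their random choices? The decentralization theorem \cite[Theorem~2]{GMPV} says that they can.

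{\bf Bidding the shortfall.} The example suggests a reason. Together the two contracts are short of a quarter of the impressions, and a quarter of the time both are idle. In general, as long as nobody receives too much, the total shortfall is at most the probability that everybody is idle. Each contract thus has enough idle time of its own to bid once more for everything it is missing. Some of the new bids will collide too, so the step has to be repeated. But a contract has only a bounded amount of idle time to spend, and so its shortfall must tend to zero.

\subsection{Our Contributions}

We turn this observation into a proof of the decentralization theorem: right-continuous shares can be implemented by independent bids in $[0,\infty]$ if and only if they are non-increasing in the price and sum to at most one (Theorem~\ref{thm:main}). Ties between contracts may be broken by any fixed or random ordering that is independent of the bids. The characterization is due to~\cite{GMPV}; our contribution is the proof.

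The proof consists of two one-line inequalities, (\ref{e:room}) and (\ref{e:safe}), and a limit of sequences that change at most once. It uses no derivatives, logarithms or product integrals, and it never computes a winning probability from the bid distributions.

It also needs no separate treatment of jumps or ties. The calculation in~\cite{GMPV} ends by recovering each share as the integral of its derivative from the given price to infinity. This is valid for absolutely continuous shares that tend to zero, but not for the step functions in the example above, although the statement of the theorem includes them. Our argument is the same in both cases.

{\bf Organization.} Section~\ref{s:single} sets up the model with one contract. The proof for several contracts is in Section~\ref{s:decentral}. Section~\ref{s:strategies}, which the proof does not use, describes the resulting bids and recovers the formula of~\cite{GMPV}. Appendix~\ref{s:app} deals with shares that are not right-continuous.

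\subsubsection{Related Work}

The closest work is \cite[Section~3.1]{GMPV}. There each bid distribution is defined as the exponential of an integral, an identity for the product of these distributions is obtained by logarithmic differentiation, and the winning probabilities are then integrated. That paper also studies which shares a publisher should choose, a question we do not address.

The same problem is older in the theory of competing risks, where one observes the smallest of several lifetimes and its index, rather than the largest of several bids and its owner. Cox~\cite{Cox} and Tsiatis~\cite{Tsiatis} showed, for smooth distributions, that independent lifetimes can reproduce these observations. Miller~\cite{Miller} and Langberg, Proschan and Quinzi~\cite{LPQ} treated more general distributions, and Overgaard and Hansen~\cite[Proposition~13]{OH} give a product-integral construction in the related setting of censoring. The standard route in this literature is also an explicit formula, built from hazard rates, with additional factors for jumps. The formula appears again in the estimation of auction models, where Cherapanamjeri et al.~\cite[Lemma~2.5]{CDIZ} give a very short derivation of it. That derivation starts from independent bids that are assumed to exist, whereas existence is the issue here.

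Approaching a solution from one side by monotone corrections is a familiar method; the salary adjustment process of Kelso and Crawford~\cite{KC} is an example. Our limit satisfies the balance ``bids placed $=$ wins wanted $+$ bids lost.'' This resembles the accounting of new and retransmitted packets in Abramson's ALOHA system~\cite{Abramson}, and Efron's self-consistency equation for censored data~\cite{Efron}. We use no result from these papers, and we do not know of an earlier proof of the theorem by the argument below.

\section{Single contract}
\label{s:single}

We use the notation of~\cite{GMPV}. There are $s>0$ impressions. The \emph{price} $p\in[0,\infty)$ of an impression is the highest external bid for it; the price has a density and is independent of the contracts' bids. An \emph{allocation} is a function $a:[0,\infty)\to[0,\infty)$, where $a(p)/s$ is the share that the contract should receive of the impressions at price $p$.

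The contract places a random bid $B\in[0,\infty]$ and wins if $B>p$. A bid of $0$ never wins, so we say that the contract \emph{abstains} if $B=0$ and \emph{bids} if $B>0$. A bid of $\infty$ is an order to buy at any price, and is needed for allocations such as a positive constant. We say that $B$ \emph{implements} $a$ if $\Pr[B>p]=a(p)/s$ for every $p$.

As in the single-contract statement of~\cite{GMPV}, we take allocations to be right-continuous. This loses nothing: making a monotone function right-continuous changes it at only countably many prices, and these have probability zero. The following is \cite[Proposition~1]{GMPV}; we include the standard proof.

\begin{proposition}
\label{p:single}
Some bid in $[0,\infty]$ implements a given right-continuous allocation $a$ if and only if $a$ is non-increasing and $a\le s$.
\end{proposition}

\begin{proof}
The function $p\mapsto\Pr[B>p]$ is non-increasing and at most $1$. Conversely, let $U$ be uniform on $(0,1)$ and put $B=\inf\{p\ge0: a(p)/s\le U\}$, with $\inf\emptyset=\infty$. By monotonicity and right-continuity, $B>p$ exactly when $U<a(p)/s$.
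\end{proof}

\section{Multiple contracts}
\label{s:mult}

Now let there be $m$ contracts, with right-continuous allocations $a_1,\dots,a_m$. A {\bf decentralized strategy} is a vector $B=(B_1,\dots,B_m)$ of independent bids in $[0,\infty]$. Ties between contracts are broken by an ordering of the contracts, either fixed or drawn independently of the bids and the price. A uniformly random ordering gives the usual uniform tie-breaking.

Contract $j$ \emph{leads} if its bid is positive and, after tie-breaking, is the highest of the $m$ bids. It \emph{wins} at price $p$ if it leads and $B_j>p$. The strategy implements the allocations if
\[
\Pr[\,j\text{ leads and }B_j>p\,]=\frac{a_j(p)}{s}\qquad\text{for all $j$ and $p$.}
\]
The proof uses two properties of the auction:
\begin{enumerate}
\item[(i)] If any contract bids, then exactly one contract leads.
\item[(ii)] A contract that leads would still lead if some of the others abstained instead of bidding.
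\end{enumerate}

\subsection{Decentralization}
\label{s:decentral}

Necessity of the conditions is immediate. The event that $j$ wins shrinks as $p$ grows, and at a given price at most one contract wins. Hence implementable allocations are non-increasing and satisfy $\sum_j a_j(p)\le s$.

Conversely, suppose that these two conditions hold. All measures below are on $(0,\infty]$; we write $E$ for a Borel subset of $(0,\infty]$ and $|\nu|$ for the total mass of $\nu$. The \emph{target} $\mu_j$ of contract $j$ is the law, restricted to $(0,\infty]$, of the bid that it would use on its own (Proposition~\ref{p:single}). Thus
\[
\mu_j((p,\infty])=\frac{a_j(p)}{s},\qquad \sum_j|\mu_j|=\sum_j\frac{a_j(0)}{s}\le1 .
\]
For a decentralized strategy $B$, let
\[
w_j(E):=\Pr[\,j\text{ leads and }B_j\in E\,].
\]
We want a strategy with $w_j=\mu_j$ for all $j$. Call a strategy \emph{safe} if $w_j(E)\le\mu_j(E)$ for all $j$ and $E$. In a safe strategy, each \emph{shortfall} $r_j:=\mu_j-w_j$ is a nonnegative measure.

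\medskip\noindent
{\bf There is room to bid the shortfall.} Let $B$ be safe. By (i), $\sum_k|w_k|$ is the probability that some contract bids. Therefore
\begin{equation}
\label{e:room}
|r_j|\;\le\;\sum_k|r_k|\;\le\;1-\Pr[\text{some contract bids}]\;\le\;\Pr[B_j=0].
\end{equation}
So we can define a new strategy $B'$ as follows. If $B_j>0$, contract $j$ keeps its bid. If $B_j=0$, then with probability $|r_j|/\Pr[B_j=0]$ it draws a bid from $r_j/|r_j|$, and otherwise it still abstains. (A contract with $r_j=0$ changes nothing.) Then
\[
\Pr[B_j=0,\ B_j'\in E]=r_j(E).
\]
The measures $r_j$ are not random, and each contract uses its own fresh randomness, so the bids $B'_j$ are again independent. We use the same realization of the tie-breaking order for $B$ and $B'$.

\medskip\noindent
{\bf Bidding the shortfall is safe.} Suppose that $j$ leads in $B'$ with a bid in $E$. Either this bid is new, or it was already present in $B$, in which case $j$ also led in $B$ by (ii). Hence
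\begin{equation}
\label{e:safe}
w'_j(E)\;\le\;r_j(E)+w_j(E)\;=\;\mu_j(E).
\end{equation}

\medskip\noindent
{\bf The shortfall disappears.} The strategy $B^0$ in which everybody abstains is safe. Repeating the step above gives safe strategies $B^0,B^1,B^2,\dots$, with shortfalls $r_j^n=\mu_j-w_j^n$. Each contract changes its bid at most once in the whole sequence, and $|r_j^n|$ is the probability that $j$ does so between $B^n$ and $B^{n+1}$. Thus $\sum_n|r_j^n|\le1$, and so $|r_j^n|\to0$.

Let $B^*_j$ be the final value of the sequence $B^0_j,B^1_j,\dots$. It depends only on the randomness of contract $j$, so $B^*$ is a decentralized strategy. Since there are finitely many contracts, in every outcome $B^n=B^*$ for all large $n$. Hence $\Pr[B^n\ne B^*]\to0$, and
\[
w^*_j(E)=\lim_n w^n_j(E)=\mu_j(E)-\lim_n r_j^n(E)=\mu_j(E).
\]
Taking $E=(p,\infty]$ shows that $B^*$ implements the allocations. This proves the decentralization theorem.

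\begin{theorem}[{\cite[Theorem~2]{GMPV}}]
\label{thm:main}
Let bids take values in $[0,\infty]$, and let ties between contracts be broken by any fixed or independent random ordering. Right-continuous allocations $a_1,\dots,a_m$ are implemented by some decentralized strategy if and only if every $a_j$ is non-increasing and $\sum_j a_j(p)\le s$ at every price $p$.
\end{theorem}

To see the construction at work, return to the example in the introduction and let ties favor the first contract. After one step, each contract bids a dollar with probability $1/2$. The first is then satisfied, and the second is short by $1/4$. Its probability of bidding rises through $3/4,7/8,\dots$, and in the limit it always bids.

\subsection{The resulting bidding strategies}
\label{s:strategies}

The proof did not require us to know the distribution functions $H_j(p):=\Pr[B_j^*\le p]$, but they can be read off afterwards. Write $A=\sum_j a_j$.

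\begin{proposition}
\label{p:formula}
Let the allocations satisfy the conditions of Theorem~\ref{thm:main}, and let $B^*$ be the strategy constructed above.
\begin{enumerate}
\item If $a_j(p)\to0$ as $p\to\infty$, then $B_j^*$ is finite almost surely. Otherwise, in every implementing strategy, contract $j$ bids $\infty$ with positive probability.
\item If every $a_j$ is continuous and tends to $0$, then almost surely no two positive bids tie.
\item If every $a_j$ is absolutely continuous and tends to $0$, then at every $p$ with $A(p)<s$,
\begin{equation}
\label{e:formula}
H_j(p)=\exp\left(\int_p^\infty\frac{a_j'(x)}{s-A(x)}\,dx\right).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Pr[B_j^*\in E]=\sum_n r_j^n(E)$ and $r_j^n\le\mu_j$, so $\Pr[B^*_j\in E]=0$ whenever $\mu_j(E)=0$. Now $\mu_j(\{\infty\})=\lim_{p\to\infty} a_j(p)/s$, and in any implementing strategy this limit is the probability that $j$ leads with an infinite bid. This gives the first claim. Under the hypotheses of the second, the independent bids have no atoms in $(0,\infty]$, so positive bids tie with probability zero.

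Under the hypotheses of the third, each $B_j^*$ is finite and has a density $h_j$ on $(0,\infty)$. We then have
\[
h_j\prod_{k\ne j}H_k=-\frac{a_j'}{s}\quad\text{almost everywhere},\qquad\qquad \prod_kH_k=1-\frac As .
\]
The first identity restates $w_j^*=\mu_j$, and both sides of the second are the probability that no contract wins. If $A(p)<s$, dividing gives $h_j/H_j=-a_j'/(s-A)$ almost everywhere on $[p,\infty)$. Integrating, and using $H_j(x)\to1$ as $x\to\infty$, yields (\ref{e:formula}).
\end{proof}

Equation (\ref{e:formula}) is the formula from which the proof in~\cite{GMPV} starts, and the last paragraph of the proof is the usual derivation of it, as in~\cite{CDIZ}.

\section{Conclusion}

Independent bidding suffices because the wins that the contracts are missing never exceed the idle time of any one of them. Since new bids cannot help old ones, each contract can safely spend that time bidding for what it lacks.

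Our argument relies on there being a single impression in each auction, which makes the events that different contracts lead disjoint. It would be interesting to know what replaces inequality (\ref{e:room}) when one auction fills several slots on a page.

\section*{Appendix}
\appendix

\section{Allocations that are not right-continuous}
\label{s:app}

The proof of necessity did not use right-continuity. For sufficiency, let $a_1,\dots,a_m$ be arbitrary non-increasing allocations with $\sum_j a_j\le s$, and put $\bar a_j(p)=\lim_{q\downarrow p}a_j(q)$. The functions $\bar a_j$ are right-continuous and satisfy the conditions of Theorem~\ref{thm:main}. They agree with the $a_j$ outside a countable set $D$ of prices. So the $a_j$ are implemented at every price outside $D$, and the price falls in $D$ with probability zero.

Exactness on $D$ depends on how ties with the \emph{external} bid are treated. If a contract always loses them, its winning probability is necessarily right-continuous in $p$. Suppose instead that for $b\in D$ a contract may also submit the bid $b^+$, which ranks immediately above $b$ and beats every price $p\le b$. Then the $a_j$ can be implemented at every price, as follows.

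Start with the target $\mu_j$ of $\bar a_j$. For each $b\in D$, put mass $(a_j(b)-\bar a_j(b))/s$ on $b^+$. When $b>0$, take this mass from the atom of $\mu_j$ at $b$, which is large enough because it equals $(\lim_{q\uparrow b}a_j(q)-\bar a_j(b))/s$. The bids that beat a price $p$ now have mass
\[
\frac{\bar a_j(p)}{s}+\frac{a_j(p)-\bar a_j(p)}{s}=\frac{a_j(p)}{s},
\]
and the new targets have total mass $\sum_j a_j(0)/s\le1$. Properties (i) and (ii) hold for the enlarged set of bids, with $0^+$ counted as positive. The construction of Section~\ref{s:decentral} therefore applies to these targets unchanged.

\end{document}
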